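# Where Sparse Sliced Inverse Regression Overfits: Exact Loss via Reverse Water-Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sliced inverse regression is run at a sparsity level $l$ that may well exceed the number $s$ of active covariates. Existing theory bounds the resulting correlation loss by a multiple of $l\log p/n$. We determine this loss to first order when $s=o(l)$, for correlated covariates and for $l\log(p/l)$ up to the order of $n$. The answer is a reverse water-filling formula. The surplus covariates raise the weakest generalized eigenvalues to a common level, and the directions below that level absorb the whole first-order error. As a consequence, fitting one direction too many and then discarding it can replace $l\log(p/l)$ by $s\log(p/l)+l\log\log(p/l)$ in the rate. The formula also holds for forward selection, and it extends to a number of slices proportional to $n$.

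## 1 Introduction

Sufficient dimension reduction looks for a matrix $\beta\in\mathbb R^{p\times d}$ such that a response $Y$ depends on covariates $X\in\mathbb R^p$ only through $\beta^\top X$. Sliced inverse regression (SIR; Li, 1991) obtains $\beta$ from a generalized eigenvalue problem. When $p\gg n$, one assumes that at most $s$ rows of $\beta$ are nonzero. The optimal rate in squared loss is then $s\log(p/s)/n$ (Tan et al., 2020; Lin et al., 2021).

Zhang, Wu and Chen (2023) score each axis-aligned projection by the sum of its $d$ leading generalized eigenvalues, and search among projections at random. Their estimator keeps $l$ covariates. They state an upper bound of order $l\log p/n$ in squared loss, which is optimal when $l\asymp s$. However, $s$ is unknown, and in their data analysis $l\log(p/l)$ exceeds $n$. This raises a question: *when $l$ is much larger than $s$, what does the criterion do with the surplus covariates, and which directions pay for them?*

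In this paper we answer the question for the maximizer of that criterion. Let $\lambda_1\ge\dots\ge\lambda_d$ be the population eigenvalues, and define a level $w$ by
$$\prod_{i=1}^d\min\Big\{1,\frac{1-w}{1-\lambda_i}\Big\}=\Big(\frac lp\Big)^{2l/n}.$$
Our results have three parts.

First, the correlation loss is asymptotically equivalent to $d^{-1}\sum_i(1-\lambda_i/w)_+$. The order $l\log(p/l)/n$ is therefore attained, and its constant is explicit.

Second, directions with $\lambda_i>w$ are estimated at a faster rate. They remain consistent even when $l\log(p/l)\asymp n$. A deliberately added null direction is the weakest of all, so it can shield every true direction.

Third, the formula extends to a growing number of slices, with a binary relative entropy in place of the logarithm.

**Related literature.** Fan et al. (2018) approximate the law of the largest spurious correlation between a response and $l$ of $p$ covariates that are independent of it. Their explicit result for identity covariance assumes $l\log(pn)=o(n^{1/7})$. Cai et al. (2021) and Dong et al. (2026) study extreme principal minors of Wishart noise. These results concern extreme values of noise, whereas we study the error of the selected eigenvectors in the presence of a signal.

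The closest idea comes from source coding. Venkataramanan et al. (2014) show that greedy selection of independent Gaussian columns attains the distortion-rate function of a scalar Gaussian source. Reverse water-filling is the classical solution for vector sources (Cover and Thomas, 2006). Our lower bound on the criterion is a matrix version of their successive approximation. Forward selection for SIR was studied by Yu et al. (2016). To our knowledge, the loss formula and the shielding effect are new.

**Notation.** We write $P_V$ for the orthogonal projector onto a subspace $V$, and $\beta_{1:r}$ for the first $r$ columns of $\beta$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Organization of the paper.** Section 2 defines the estimators, and Section 3 gives the main results. Section 4 introduces the spare direction. Section 5 treats the hyperparameters, and Section 6 concludes. Proofs are in the Appendix.

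## 2 Method

### 2.1 Sparse SIR revisited

We observe $n$ independent copies of $(X,Y)$. Let $\tilde Y$ record which of $H$ slices contains $Y$. Put $\Sigma=\mathrm{Cov}(X)\succ0$ and $\Sigma_E=\mathrm{Cov}\{\mathbb E(X\mid\tilde Y)\}$. The columns of $\beta$ solve
$$\Sigma_E\beta_i=\lambda_i\Sigma\beta_i,\qquad \beta^\top\Sigma\beta=I_d,$$
and $\lambda_i=0$ for $i>d$. The row support $\mathcal A$ of $\beta$ satisfies $|\mathcal A|\le s$.

Let $\hat\Sigma$ be the sample covariance matrix, and let $\hat\Sigma_E$ be the weighted covariance matrix of the slice means. For $S\subset[p]$, let $\hat\lambda_1(S)\ge\hat\lambda_2(S)\ge\cdots$ be the generalized eigenvalues of $(\hat\Sigma_E^{(S,S)},\hat\Sigma^{(S,S)})$, padded with zeros. For a fixed working dimension $q\ge d$, set
$$f(S)=\sum_{i=1}^q\hat\lambda_i(S).$$
Given a selected set $\hat S$, the estimator $\hat\beta$ consists of the $d$ leading generalized eigenvectors on $\hat S$, extended by zeros. We measure its error by the correlation loss
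$$\mathcal L(\hat\beta,\beta)=\frac1d\sum_{i=1}^d\ \min_{v\in\mathrm{col}(\hat\beta)}(\beta_i-v)^\top\Sigma(\beta_i-v).$$
The loss of the first $r$ columns is defined in the same way.

### 2.2 Two ways to select $l$ covariates

*Exhaustive search* takes $\hat S\in\arg\max_{|S|=l}f(S)$. For $q=d$ this is the natural sparse SIR estimator of Tan et al. (2020). It is also what the algorithm of Zhang et al. (2023) returns when the projections have dimension $l$ and the size of each group tends to infinity.

*Forward selection* solves at most $pl$ small eigenvalue problems.

> **Algorithm 1: forward selection**
>
> **Input:** $\hat\Sigma_E$, $\hat\Sigma$, $l$, $q$ and an initial set $S_0$.
> 1. Set $S=S_0$.
> 2. While $|S|<l$, add to $S$ an index $j\notin S$ that maximizes $f(S\cup\{j\})$.
>
> **Output:** $\hat S=S$.

Throughout, $\hat S$ is the output of either method. For Algorithm 1 we assume that $\mathcal A\subset S_0$ and $|S_0|\le s$ with probability tending to one. The set $S_0$ may depend on the data in any way. Exhaustive search needs no such assumption and no minimum signal condition.

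## 3 Theoretical analysis

### 3.1 A fixed number of slices

The quantities $p,s,l,\beta,\Sigma$ may depend on $n$. Put
$$L=\log(p/l),\qquad \alpha_n=2lL/n.$$
We use the following conditions.

**(A1)** $X=\mu+\Sigma\beta F+\varepsilon$, where $\mu=\mathbb EX$, $F=\beta^\top(X-\mu)$, and $\varepsilon$ is Gaussian and independent of $(F,Y)$. The law of $(F,Y)$ is fixed, and $\mathbb E\|F\|^4<\infty$.

**(A2)** There are $H\ge q+1$ fixed slices, each of positive probability, and $1>\lambda_1\ge\dots\ge\lambda_d>0$.

**(A3)** $L\to\infty$, $\alpha_n=O(1)$ and $s=o(l)$.

**(A4)** For every $S\supset\mathcal A$ with $|S|<l$, the partial correlation matrix of $X^{(S^c)}$ given $X^{(S)}$ has operator norm at most $\kappa$, where $\log\kappa=o(L)$.

Condition (A1) covers every multiple index model with Gaussian covariates. It also covers a categorical response whose classes are Gaussian with a common covariance. In (A4), one may take $\kappa$ to be the condition number of $\Sigma$.

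Let $\psi(x)=-\log(1-x)$. Define the *water level* $w_n$ and a remainder $\eta_n$ by
$$\sum_{i=1}^q\{\psi(w_n)-\psi(\lambda_i)\}_+=\alpha_n,\qquad \eta_n=\frac{sL+l\log(\kappa L)}{n}.\tag{3.1}$$
Conditions (A3) and (A4) give $\eta_n=o(\alpha_n)$. Let $t_1\ge\dots\ge t_d$ be the sample SIR eigenvalues computed from the true indices $\beta^\top X$, and put $t_i=0$ for $i>d$.

**Theorem 1.** *Suppose that (A1)–(A4) hold and $q=d$. Then*
$$f(\hat S)-\sum_{i=1}^dt_i=\{1+o_P(1)\}\sum_{i=1}^d(w_n-\lambda_i)_+,$$
$$\mathcal L(\hat\beta,\beta)=\{1+o_P(1)\}\,\frac1d\sum_{i=1}^d\Big(1-\frac{\lambda_i}{w_n}\Big)_+ .$$

When $\alpha_n\to0$, the second formula reads
$$\mathcal L(\hat\beta,\beta)=\{1+o_P(1)\}\,\frac{1-\lambda_d}{d\lambda_d}\cdot\frac{2l\log(p/l)}{n}.\tag{3.2}$$
Only the weakest eigenvalue enters this constant. The covariance matrix, the number of slices and the stronger eigenvalues do not. The next result locates the error.

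**Theorem 2.** *Suppose that (A1)–(A4) hold, with any $q\ge d$. Then*
$$\hat\lambda_i(\hat S)=\max(\lambda_i,w_n)+o_P(1),\qquad i\le q.$$
*If $r\le d$ satisfies $\lambda_r>\lambda_{r+1}$ and $\lambda_r>\limsup w_n$, then*
$$\mathcal L(\hat\beta_{1:r},\beta_{1:r})=O_P(\eta_n).$$

For example, take $q=d=2$, $(\lambda_1,\lambda_2)=(0.9,0.5)$ and $\alpha_n=0.5$. Then $w_n\approx0.70$ and the loss tends to about $0.14$. Yet the first direction is estimated consistently, and it stays so for every constant $\alpha_n<\log5$.

### 3.2 A growing number of slices

Now let the slices be arbitrary functions of $Y_1,\dots,Y_n$, and let $H$ grow. Here $\beta$ is a basis with $\beta^\top\Sigma\beta=I_d$ that satisfies (A1), and we replace (A2) by the following condition.

**(A2′)** $H/n\to h\in[0,1)$, and in probability
$$\beta^\top\hat\Sigma_E\beta\to hI_d+(1-h)\,\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad 1>\lambda_1\ge\dots\ge\lambda_d>0.$$

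This condition concerns only the fixed-dimensional pair $(F,Y)$. For slices of $m\ge2$ consecutive observations, we have $h=1/m$. The condition then says that the usual sliced estimator of $\mathbb E\,\mathrm{Cov}(F\mid Y)$ is consistent (Hsing and Carroll, 1992; Zhu and Ng, 1995).

Define
$$K_h(\lambda)=h\log\frac{h}{h+(1-h)\lambda}-(1-h)\log(1-\lambda),\qquad K_0=\psi.$$

**Theorem 3.** *Suppose that (A1), (A2′), (A3) and (A4) hold, that $q=d$, and that $\alpha_n\to\alpha>0$. Let $w$ solve*
$$\sum_{i=1}^d\{K_h(w)-K_h(\lambda_i)\}_+=\alpha.$$
*Then, in probability,*
$$\hat\lambda_i(\hat S)\to h+(1-h)\max(\lambda_i,w)\quad(i\le d),\qquad \mathcal L(\hat\beta,\beta)\to\frac1d\sum_{i=1}^d\Big(1-\frac{\lambda_i}{w}\Big)_+ .$$

## 4 Improved algorithm

Theorem 2 suggests giving the search something weaker than the signal to overfit.

> **Algorithm 2: sparse SIR with spare directions**
> 1. Choose $q$ with $d<q\le H-1$.
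> 2. Select $\hat S$ with the criterion $f$ of working dimension $q$.
> 3. Return only the first $d$ generalized eigenvectors on $\hat S$.

By (3.1), $w_n<\lambda_d$ exactly when $\alpha_n<(q-d)\psi(\lambda_d)$. Theorem 2 with $r=d$ therefore gives the following result.

**Corollary 1.** *Suppose that (A1)–(A4) hold and $\limsup\alpha_n<(q-d)\psi(\lambda_d)$. Then Algorithm 2 satisfies*
$$\mathcal L(\hat\beta,\beta)=O_P\Big\{\frac{s\log(p/l)+l\log(\kappa L)}{n}\Big\}.$$

If $\alpha_n\to0$, one spare direction suffices. For bounded $\kappa$, Algorithm 2 then retains the rate $s\log(p/s)/n$ up to $l\asymp sL/\log L$. By (3.2), the usual choice $q=d$ has a loss of order $lL/n$, which is larger by an unbounded factor.

In the example after Theorem 2, the choice $q=3$ lowers the limiting loss from $0.14$ to zero.

## 5 Choice of hyperparameters

Zhang et al. (2023) choose $l$ by minimizing
$$\mathrm{IC}(l)=-\log f(\hat S_l)+\delta d(l-d),$$
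with $\delta=2/n$ (AIC) or $\delta=\log(n)/n$ (BIC). Consider exhaustive search in the setting of Theorem 1, with $\alpha_n\to0$. Suppose that
$$\liminf\frac{2(1-\lambda_d)L}{n\delta d\sum_i\lambda_i}>1.\tag{5.1}$$
Then $\mathrm{IC}(l)<\min_{d\le l'\le s}\mathrm{IC}(l')$ with probability tending to one.

To see this, apply Theorem 1 at the levels $l$ and $\lceil\sqrt{sl}\rceil$. Between these levels, $\log f$ increases by $\{1+o_P(1)\}(1-\lambda_d)\alpha_n/\sum_i\lambda_i$. The maximum of $f$ is monotone in the level, and the penalties differ by at most $\delta dl$.

Condition (5.1) always holds for AIC. It holds for BIC once $p/l$ exceeds a sufficiently large power of $n$. These rules can thus lead to over-selection by themselves.

For the number of slices, Theorem 3 shows that every $H=o(n)$ obeys the same formula. As $\alpha\downarrow0$, slices of $m$ observations multiply the loss by $1+1/\{(m-1)\lambda_d\}$.

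## 6 Discussion

We have determined the first-order loss of over-selected sparse SIR and identified the directions that bear it. The regime $\alpha_n\asymp1$ arises in practice. The data analysis of Zhang et al. (2023) has $(n,p,l)=(90,47292,13)$, so $\alpha_n\approx2.4$.

The results have limits. They are asymptotic, and $\eta_n/\alpha_n$ tends to zero no faster than $\log L/L$. They do not cover random search with small groups. Condition (A4) excludes equicorrelated designs with a fixed positive correlation. We also do not know whether the factor $\log L$ in Corollary 1 can be removed.

## 7 Appendix

### 7.1 Proof of Theorem 1

**Geometry.** We work in the space $\mathcal H$ of centred vectors in $\mathbb R^n$, of dimension $N=n-1$. Let $\mathbb X$ be the centred data matrix, and put
$$\mathbb F=\mathbb X\beta,\qquad U=\mathrm{col}(\mathbb F),\qquad V_S=\mathrm{col}(\mathbb X^{(\cdot,S)}).$$
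Let the $a=H-1$ columns of $J$ be an orthonormal basis of the centred vectors that are constant on slices. Put $\Pi=JJ^\top$. Then $n\hat\Sigma=\mathbb X^\top\mathbb X$ and $n\hat\Sigma_E=\mathbb X^\top\Pi\mathbb X$.

For a subspace $V$, let $\lambda_i(V)$ be the eigenvalues of the compression of $\Pi$ to $V$. They increase with $V$, and the nonzero ones are those of $M(V)=J^\top P_VJ$. We have $\hat\lambda_i(S)=\lambda_i(V_S)$, and $\mathbb X$ maps generalized eigenvectors to eigenvectors of the compression. Also $t_i=\lambda_i(U)\to\lambda_i$ in probability.

Let $u\perp V$ be a unit vector, and suppose that $R=I-M(V)$ is invertible. Write $(I-P_V)J=QR^{1/2}$, where $Q$ has orthonormal columns. Then
$$M(V+\mathbb Ru)=M(V)+R^{1/2}yy^\top R^{1/2},\qquad y=Q^\top u.\tag{7.1}$$

For $T\supset\mathcal A$, complete $\beta$ to a $\Sigma$-orthonormal basis $(\beta,B_T)$ of the vectors supported on $T$. By (A1), $\mathbb Z_T=\mathbb XB_T$ has independent standard Gaussian columns in $\mathcal H$. It is independent of $\mathcal D=\{(F_i,Y_i)\}_{i\le n}$, and $V_T=U+\mathrm{col}(\mathbb Z_T)$. Put
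$$G_T=n^{-1}(\mathbb F,\mathbb Z_T)^\top(\mathbb F,\mathbb Z_T),\qquad \Psi(V)=-\log\det\{I-M(V)\}=\sum_i\psi(\lambda_i(V)).$$
Let $\mathcal T=\{S\cup\mathcal A:|S|=l\}$, so that $|\mathcal T|\le e^{l(L+1)}$.

The following two lemmas are proved in Section 7.4.

**Lemma 1.** *Under (A1)–(A4), there is a constant $C$ such that the following holds for all fixed $K,\gamma>0$, with probability tending to one. Every $T\in\mathcal T$ satisfies*
$$\Psi(V_T)-\Psi(U)\le\alpha_n+C\eta_n.$$
*Moreover, $\|G_T-I\|\le\gamma$ whenever $\Psi(V_T)-\Psi(U)\ge\alpha_n-K\eta_n$.*

**Lemma 2.** *Assume (A1), (A3) and (A4), and set*
$$\Delta=L-\log\kappa-2\log L,\qquad\rho=1-e^{-2\Delta/n}.$$
*For each $S\supset\mathcal A$ with $|S|<l$, let $v_S\in\mathcal H\ominus V_S$ be a unit vector determined by the responses and the columns in $S$. There is a sequence $\gamma_n\to0$ such that, with probability tending to one, every such $S$ admits a column $j\notin S$ whose normalized residual $u$ on $V_S$ satisfies*
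$$(v_S^\top u)^2\ge\rho,\qquad u^\top\Pi u\ge a/n-\gamma_n.$$

We work on the events of these lemmas. Steps 1 and 2 allow any $q\ge d$.

**Step 1: a lower bound on the criterion.** For $x\ge0$, define $\omega(x)\ge t_q$ and $\mathcal V(x)$ by
$$\sum_{i\le q}\{\psi(\omega(x))-\psi(t_i)\}_+=x,\qquad \mathcal V(x)=\sum_{i\le q}\max\{t_i,\omega(x)\}.$$
Then $\mathcal V'(x)=1-\omega(x)$, so $\mathcal V$ is increasing and concave. By convexity of $\psi$, the value $\mathcal V(x)$ is the maximum of $\sum_{i\le q}\tau_i$ subject to $\tau_i\ge t_i$ and $\sum_{i\le q}\{\psi(\tau_i)-\psi(t_i)\}\le x$.

Let $S\supset\mathcal A$ with $|S|<l$, and write $f(S)=\mathcal V(x)$. Since $\hat\lambda_i(S)\ge\max\{t_i,\hat\lambda_q(S)\}$ for $i\le q$, we have $\hat\lambda_q(S)\le\omega(x)$.

Let $e_1,\dots,e_q$ be leading eigenvectors of $M(V_S)$, and apply Lemma 2 with $v_S=Qe_q$. Take the trace of (7.1) over $e_1,\dots,e_q$. Ky Fan's principle shows that some $j$ satisfies
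$$f(S\cup\{j\})\ge f(S)+\rho\{1-\hat\lambda_q(S)\}\ge\mathcal V(x)+\rho\mathcal V'(x)\ge\mathcal V(x+\rho).$$
Thus each forward step increases $x$ by at least $\rho$.

Now $\rho\ge2\Delta/n-2L^2/n^2$ and $2lL^2/n^2=\alpha_nL/n\le C\eta_n$. Hence $(l-s)\rho\ge\alpha_n-C\eta_n$, and
$$f(\hat S)\ge\mathcal V(\alpha_n-C\eta_n)\ge\mathcal V(\alpha_n)-C\eta_n.\tag{7.2}$$
Exhaustive search also satisfies (7.2), by comparison with forward selection started at $\mathcal A$.

**Step 2: the selected spectrum.** Put
$$T=\hat S\cup\mathcal A,\qquad\tau_i=\lambda_i(V_T),\qquad\omega=\omega(\alpha_n),\qquad t_i^*=\max(t_i,\omega).$$
Then $\tau_i\ge\max\{t_i,\hat\lambda_i(\hat S)\}$. Also $\omega\le1-c$, because $\alpha_n$ is bounded.

The function $\phi(x)=(1-\omega)\psi(x)-x$ satisfies $\phi'(x)=(x-\omega)/(1-x)$ and $\phi''\ge1-\omega$. Its minimizer on $[t_i,1)$ is therefore $t_i^*$. Lemma 1 and (7.2) give
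$$(1-\omega)\Psi(V_T)-f(\hat S)\le\sum_{i\le q}\phi(t_i^*)+C\eta_n.$$
This rearranges to
$$\sum_{i\le q}\{\phi(\tau_i)-\phi(t_i^*)\}+\sum_{i\le q}\{\tau_i-\hat\lambda_i(\hat S)\}+(1-\omega)\sum_{i>q}\psi(\tau_i)\le C\eta_n.$$
Every summand is nonnegative. It follows that
$$\sum_{i\le q}\{\tau_i-\hat\lambda_i(\hat S)\}+\sum_{i>q}\tau_i\le C\eta_n,\qquad \max_{i\le q}|\tau_i-t_i^*|\le C\sqrt{\eta_n},\tag{7.3}$$
and
$$\tau_i-t_i\le C\eta_n\quad\text{if }t_i-\omega\text{ is bounded below by a positive constant.}\tag{7.4}$$

Furthermore,
$$\mathcal V(\alpha_n-C\eta_n)\le f(\hat S)\le\sum_{i\le q}\tau_i\le\mathcal V\{\Psi(V_T)-\Psi(U)\}\le\mathcal V(\alpha_n+C\eta_n).\tag{7.5}$$
In particular, the second part of Lemma 1 applies, and $\|G_T-I\|=o_P(1)$.

Let $w(x)$ be the population version of $\omega(x)$. Then $\sup_x|\psi(\omega(x))-\psi(w(x))|\le\max_i|\psi(t_i)-\psi(\lambda_i)|=o_P(1)$. Integrating $\mathcal V'=1-\omega$ gives
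$$\mathcal V(\alpha_n)-\mathcal V(0)=\{1+o_P(1)\}D_n,\qquad D_n=\sum_{i\le q}(w_n-\lambda_i)_+\asymp\alpha_n.\tag{7.6}$$
Together with (7.5), this proves the first assertion of the theorem.

**Step 3: the selected directions.** Let $A$ be the compression of $\Pi$ to $V_T$, with eigenvectors $u_i$. Let $\tilde P_r$ project onto $u_1,\dots,u_r$. For any rank-$r$ projector $P$ within $V_T$, expanding in this eigenbasis gives the standard inequality
$$\tfrac12(\tau_r-\tau_{r+1})\|\tilde P_r-P\|_F^2\le\sum_{i\le r}\tau_i-\mathrm{tr}(PA).\tag{7.7}$$

Let $\hat P_r$ and $P^0_r$ project onto the $r$ leading eigenvectors of the compressions to $V_{\hat S}$ and $U$, respectively. Suppose that $\lambda_r>\max(\lambda_{r+1},\limsup w_n)$. Then (7.3) gives $\tau_r-\tau_{r+1}\ge c$. By (7.3), (7.4) and (7.7),
$$\|\tilde P_r-P_r^0\|_F^2+\|\tilde P_r-\hat P_r\|_F^2\le C\eta_n.\tag{7.8}$$

Now let $q=d$. By passing to subsequences, we may assume $w_n\to w$. Let $r$ be the number of $\lambda_i$ that exceed $w$, and put $\pi_i=\|P_Uu_i\|^2$. The identity $\mathrm{tr}(P_UA)=\sum_it_i$ gives
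$$\sum_{i\le d}\tau_i(1-\pi_i)=\sum_{i\le d}(\tau_i-t_i)+\sum_{i>d}\tau_i\pi_i.\tag{7.9}$$
By (7.3), (7.5) and (7.6), the right side is $\{1+o_P(1)\}D_n$.

On the left side, the terms with $i\le r$ are $O(\eta_n)$ by (7.8). For $r<i\le d$, (7.3) gives $\tau_i=w_n+o_P(1)$. Therefore
$$\tfrac12\|\tilde P_d-P_U\|_F^2=\sum_{i\le d}(1-\pi_i)=\{1+o_P(1)\}D_n/w_n.$$
We also have $\tau_d-\tau_{d+1}\ge c$. Hence (7.3) and (7.7) give $\|\hat P_d-\tilde P_d\|_F^2\le C\eta_n=o(D_n)$, and we may replace $\tilde P_d$ by $\hat P_d$ in the last display.

Finally, $\|G_T-I\|=o_P(1)$ says that $v^\top\hat\Sigma v=\{1+o_P(1)\}v^\top\Sigma v$, uniformly over $v$ supported on $T$. Both $\beta$ and $\hat\beta$ are supported there. Consequently,
$$d\,\mathcal L(\hat\beta,\beta)=\{1+o_P(1)\}\,n^{-1}\|(I-\hat P_d)\mathbb F\|_F^2=\{1+o_P(1)\}\,\tfrac12\|\hat P_d-P_U\|_F^2.\tag{7.10}$$
This proves the theorem. ∎

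### 7.2 Proof of Theorem 2

The eigenvalue limits follow from (7.3) and $\omega-w_n=o_P(1)$. By (7.8), $\|\hat P_r-P^0_r\|_F^2=O_P(\eta_n)$.

The $d\times d$ matrices $\mathbb F^\top\mathbb F/n$ and $\mathbb F^\top\Pi\mathbb F/n$ are within $O_P(n^{-1/2})$ of $I_d$ and $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Since $\lambda_r>\lambda_{r+1}$, the Davis–Kahan theorem places $P_r^0$ within squared distance $O_P(1/n)$ of the projector onto $\mathrm{col}(\mathbb X\beta_{1:r})$.

We have $1/n=O(\eta_n)$. The argument for (7.10), applied to $r$ columns, completes the proof. ∎

### 7.3 Proof of Theorem 3

Define
$$I(x)=h\log\frac hx+(1-h)\log\frac{1-h}{1-x},$$
omitting the first term when $h=0$. This function is strictly convex and nonnegative, and it vanishes only at $h$. Moreover,
$$I'(x)=\frac{x-h}{x(1-x)},\qquad K_h(\lambda)=I\{h+(1-h)\lambda\}.$$
Now $t_i\to h+(1-h)\lambda_i>h$ in probability for $i\le d$. Define $\omega(x)$ and $\mathcal V(x)$ as in Step 1, with $I$ in place of $\psi$. Then $\mathcal V'(x)=1/I'(\omega(x))$.

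**Lower bound.** Let $S\supset\mathcal A$ with $|S|<l$, and suppose that $f(S)=\mathcal V(x)$ with $x\le\alpha$. As before, $\lambda=\hat\lambda_d(S)$ lies in $[t_d,\omega(x)]$. Its unit eigenvector $v\in V_S$ satisfies
$$\Pi v=\lambda v+\sqrt{\lambda(1-\lambda)}\,v_S$$
for a unit vector $v_S\perp V_S$. Take $u$ from Lemma 2.

The compression of $\Pi$ to $\mathrm{span}(v,u)$ has diagonal entries $\lambda$ and $u^\top\Pi u\ge h-o(1)$. Its squared off-diagonal entry is at least $\rho\lambda(1-\lambda)$. Since $\rho\to0$ and $\lambda-h\ge c$, its top eigenvalue is at least $\lambda+\{1-o(1)\}\rho/I'(\lambda)$.

Keep the first $d-1$ eigenvectors and replace $v$ by this new eigenvector. Ky Fan's principle and concavity show that each forward step increases $x$ by at least $\{1-o(1)\}\rho$, until $x$ exceeds $\alpha$. Hence
$$f(\hat S)\ge\mathcal V(\alpha)-o_P(1).\tag{7.11}$$

**Upper bound for a fixed small subspace.** For $T\in\mathcal T$ and a matrix $\Gamma$ with $d$ orthonormal columns, put $W_\Gamma=U+\mathrm{col}(\mathbb Z_T\Gamma)$. Write $\Phi(W)=\sum_{i\le\dim W}I(\lambda_i(W))$. We claim that, for fixed $T$, $\Gamma$ and $x\ge0$,
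$$\mathbb P\{\Phi(W_\Gamma)-\Phi(U)\ge x\mid\mathcal D\}\le e^{-nx/2+o(n)}.\tag{7.12}$$

Add a standard Gaussian vector $z$ to a subspace $W$ of dimension $j<2d$, and put
$$\xi=\mathrm{dist}(z,W)^2,\qquad\xi_1=\mathrm{dist}(\Pi z,\Pi W)^2,\qquad\xi_0=\mathrm{dist}\{(\mathrm{Id}-\Pi)z,(\mathrm{Id}-\Pi)W\}^2.$$
The determinants of the compressions of $\Pi$ and $\mathrm{Id}-\Pi$ are multiplied by $\xi_1/\xi$ and $\xi_0/\xi$, respectively.

Suppose first that $h>0$. The variables $\xi_1$, $\xi_0$ and $\xi_2=\xi-\xi_0-\xi_1$ are independent chi-squares, with $a-j$, $N-a-j$ and $j$ degrees of freedom. The increment of $\Phi$ is
$$h\log\frac{h\xi}{\xi_1}+(1-h)\log\frac{(1-h)\xi}{\xi_0}\le\frac{\xi_2}n+g_h\Big(\frac{\xi_1}n\Big)+g_{1-h}\Big(\frac{\xi_0}n\Big),$$
where $g_b(y)=y-b-b\log(y/b)\ge0$. Here we used $\log(\xi/n)\le\xi/n-1$.

If $h=0$, the corresponding bound is $(\xi-\xi_0)/n+g_1(\xi_0/n)$. In this case $\xi-\xi_0\sim\chi^2_a$ is independent of $\xi_0$.

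By the chi-square Chernoff bound, each term exceeds $x$ with probability at most $e^{-nx/2+o(n)}$. The $d$ steps contribute at most $3d$ independent nonnegative terms. Discretizing the ways in which they can sum to $x$ gives (7.12).

**Uniformity.** For each $T$, take a $1/L$-net of the matrices $\Gamma$ in operator norm. It has at most $(3L)^{2ld}=e^{o(n)}$ points. Since $|\mathcal T|\le e^{n\alpha/2+o(n)}$, (7.12) gives
$$\Phi(W_\Gamma)-\Phi(U)\le\alpha+o_P(1)\tag{7.13}$$
simultaneously for all $T$ and all net points.

With probability tending to one, the singular values of all the matrices $n^{-1/2}(\mathrm{Id}-P_U)\mathbb Z_T$ lie in a fixed interval $[c,C]$. The upper bound follows from Gaussian concentration. For the lower bound, a fixed unit vector has image shorter than $2c$ with probability at most $(C'c)^{N-d}$, where $C'$ is absolute. A union bound over $\mathcal T$ and over nets of size $e^{o(n)}$ then succeeds for small $c$. On this event, $\Gamma\mapsto P_{W_\Gamma}$ is Lipschitz with a bounded constant.

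**Conclusion.** Let $T=\hat S\cup\mathcal A$. The space $\mathrm{col}(\mathbb X\hat\beta)$ lies in some $W_\Gamma$. It is therefore within $o(1)$ of a $d$-dimensional subspace of $W=W_{\Gamma'}$, for a net point $\Gamma'$.

Put $\tau_i=\lambda_i(W)$. Then $\tau_i\ge t_i$ for $i\le d$, and $\sum_{i\le d}\tau_i\ge f(\hat S)-o(1)$. By strict convexity of $I$, the bounds (7.11) and (7.13) force
$$\tau_i-h\to(1-h)\max(\lambda_i,w)\quad(i\le d),\qquad\tau_i-h\to0\quad(d<i\le2d).$$
They also give $f(\hat S)=\sum_{i\le d}\tau_i+o_P(1)$. Since $\hat\lambda_i(\hat S)\le\tau_i+o(1)$, the eigenvalue limits follow.

In particular, $\Phi(W)-\Phi(U)\to\alpha$. Fix $\gamma>0$. By (7.14) below, (7.12) and the same union bound, there is $\gamma'>0$ such that, with probability tending to one, no pair $(T,\Gamma')$ has both $\Phi(W_{\Gamma'})-\Phi(U)\ge\alpha-\gamma'$ and $\|G_T-I\|>\gamma$. Thus $\|G_T-I\|=o_P(1)$.

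Now repeat Step 3 with $A$ equal to the compression of $\Pi-h\,\mathrm{Id}$ to $W$, and with $o_P(1)$ in place of $\eta_n$. The eigenvalues $\tau_i$ and $t_i$ are replaced by $\tau_i-h$ and $t_i-h$. The factor $1-h$ cancels in (7.9), and (7.10) yields the stated loss. ∎

### 7.4 Proof of auxiliary lemmas

#### 7.4.1 Proof of Lemma 1

Condition on $\mathcal D$. We may assume that $t_1<1$ and $\|\mathbb F^\top\mathbb F/n-I\|\le\gamma/2$.

Rotations of $\mathcal H$ that fix $U$ pointwise preserve the law of $\mathbb Z_T$ and the value of $G_T$. Hence, for any fixed $\Gamma$ of full column rank, the space $U+\mathrm{col}(\mathbb Z_T\Gamma)$ is independent of $G_T$. Since $|T|=o(n)$, Gaussian covariance concentration gives
$$\mathbb P\{\mathcal E,\ \|G_T-I\|>\gamma\mid\mathcal D\}\le e^{-c_\gamma n}\,\mathbb P(\mathcal E\mid\mathcal D)\tag{7.14}$$
for every event $\mathcal E$ determined by that space. This fact does not use (A2).

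Add the columns of $\mathbb Z_T$ to $U$ one at a time. By (7.1), the increments of $\Psi$ are $-\log(1-\|y\|^2)$. They are independent, and at dimension $j\le2l$,
$$1-\|y\|^2\sim\mathrm{Beta}(b_j,a/2),\qquad b_j=(N-j-a)/2.$$

Choose a constant $K_1$ with $K_1n/L\ge8l$, and put $\theta=(1-K_1/L)n/2$. For large $n$, we have $b_j-\theta\ge K_1n/(4L)\ge1$. Therefore
$$\mathbb E(1-\|y\|^2)^{-\theta}=\frac{\Gamma(b_j+a/2)}{\Gamma(b_j)}\cdot\frac{\Gamma(b_j-\theta)}{\Gamma(b_j-\theta+a/2)}\le CL^{a/2}.$$
Since $\theta\alpha_n=lL-K_1l$, Markov's inequality gives, for every real $x$,
$$\sum_{T\in\mathcal T}\mathbb P\{\Psi(V_T)-\Psi(U)\ge\alpha_n+x\mid\mathcal D\}\le\exp(Cl\log L-\theta x).$$

Taking $x$ to be a large multiple of $\eta_n$ proves the first assertion. For the second, take $x=-K\eta_n$ and use (7.14). The resulting bound is $\exp\{O(n\eta_n)-c_\gamma n\}$, which tends to zero. ∎

#### 7.4.2 Proof of Lemma 2

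Fix $S$, and condition on the responses and the columns in $S$. For $j\notin S$, let $z_j$ be the column of standardized population residuals of $X_j$ on $X^{(S)}$.

By (A1), the $z_j$ are jointly centred Gaussian and independent of the conditioning variables. Their covariance is $C_S\otimes I_n$, where $C_S$ is the matrix in (A4). The normalized sample residual $u$ of column $j$ is a function of $z_j$. It is uniform on the unit sphere of $\mathcal H\ominus V_S$, a space whose dimension lies in $[n/2,n]$.

The density of $(v_S^\top u)^2$ at $x$ is at least $c\sqrt{n/x}\,(1-x)^{n/2}$. Since $\rho\le2L/n\to0$,
$$\mathbb P\{\rho\le(v_S^\top u)^2\le\rho+1/n\}\ge cL^{-1/2}e^{-\Delta}=c\kappa L^{3/2}l/p.$$

Given $v_S^\top u$ in this range, $u$ is within $o(1)$ of a uniform unit vector $u'$ in a subspace of $\mathcal H$ of codimension at most $l$. The variable $u'^\top\Pi u'$ has mean at least $(a-l)/n$ and variance $O(1/n)$. For a suitable $\gamma_n\to0$, the second requirement therefore has conditional probability at least $1/2$. So each column succeeds with probability at least $c\kappa L^{3/2}l/p$.

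To handle dependence between columns, we use Theorem 1 of Chen, Dafnis and Paouris (2015). Suppose that jointly centred Gaussian vectors $z_j$ have a joint covariance matrix bounded by $\kappa$ times its block diagonal. Then, for nonnegative measurable functions $g_j$,
$$\mathbb E\prod_jg_j(z_j)\le\prod_j\{\mathbb Eg_j(z_j)^\kappa\}^{1/\kappa}.$$

Apply this inequality to the indicators of failure. All columns fail with probability at most
$$(1-c\kappa L^{3/2}l/p)^{(p-l)/\kappa}\le e^{-c'lL^{3/2}}.$$
There are at most $e^{l(L+1)}$ sets $S$, and a union bound completes the proof. ∎
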